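# The diffusion limit of a single particle in random batch Stein variational gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what one particle of RBM-SVGD, the random batch version of Stein variational gradient descent, does after the cloud of particles has settled. We consider the unmodified algorithm on the torus, with fixed batch size, constant step $\eta$ and at least polynomially many particles in $1/\eta$. On the scale of $\eta^{-2}$ iterations, tagged particles converge to independent diffusions that leave the target exactly invariant. The diffusion matrix is the covariance of the batch noise. Among all drifts that preserve the target, the particles select the one of least norm in the kernel space. Consequently, the trajectory of a single particle is a consistent sampler. We also find the leading term of the kernel Stein discrepancy, and prove exponential relaxation of the last iterate in Wasserstein distance. The results cover Matérn kernels with smooth potentials and Gaussian kernels with trigonometric potentials.

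## 1 Introduction

A density $\pi\propto e^{-V}$ can be represented by one long trajectory or by many simultaneous points. Markov chain Monte Carlo (MCMC) takes the first route, and has to balance its noise against its drift to keep $\pi$ invariant. Stein variational gradient descent (SVGD) [1] takes the second. It moves $N$ points by
$$
\dot X_i=\frac1N\sum_{j=1}^N F(X_i,X_j),\qquad F(x,y)=-\nabla K(x-y)-K(x-y)\nabla V(y),\tag{1.1}
$$
where $K$ is a positive definite kernel. Here only the cloud as a whole is meant to resemble $\pi$.

Li, Li, Liu, Liu and Lu [2] combined (1.1) with the random batch method [3]. Their algorithm, RBM-SVGD, lets each particle interact with only $p-1$ random partners per step. They proved that its time-continuous version tracks (1.1) on bounded time intervals. They distinguished its randomness, introduced to save work, from that of MCMC, and suggested that it might nevertheless improve ergodicity. This raises a question: once the cloud is close to $\pi$ and the mean force has nearly vanished, where do the random kicks take an individual particle?

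The long-time theory of SVGD is concerned with the cloud and its marginals. For standard kernels, the finite-particle bounds of [4, 5, 6] are averaged over time, as are the bounds for other random batch variants in [7]. Last-iterate results are available for singular or target-adapted kernels [8, 9]. For smooth kernels the linearized flow has no spectral gap [10]. Exponential relaxation can be restored by injecting a Langevin term, whose drift and noise are matched by hand [11, 12]. The ergodic theory of the random batch method in [13] also relies on Brownian forcing. Closest to our question, Guillin, Le Bris and Monmarché [14] model the batch noise as an addition to the diffusion coefficient and study how it shifts a phase transition.

In this work we show that RBM-SVGD finds the balance of MCMC by itself. In the time $\tau=k\eta^2$, where $k$ counts iterations, a tagged particle converges to
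$$
dZ=b(Z)\,d\tau+\sqrt{2A(Z)}\,dW,\qquad A(x)=\frac1{2(p-1)}\int F(x,y)\otimes F(x,y)\,\pi(y)\,dy.\tag{1.2}
$$
The drift $b$ is the solution of least norm, in the reproducing kernel Hilbert space (RKHS) of $K$, of
$$
\nabla\cdot(\pi b)=\nabla^2:(\pi A).\tag{1.3}
$$
This is Theorem 2. Equation (1.3) says that $\pi$ is invariant, although the algorithm never computes $A$. The cloud stays slightly out of equilibrium, and its residual force $\eta b$ cancels the bias that the noise would cause. The limit can be non-reversible. To our knowledge, no such limit has been identified for a variant of SVGD. On the way we prove a polynomial Wasserstein bound for the last iterate (Theorem 1). We know of no earlier bound of this kind for a fixed Gaussian kernel without injected noise.

Slow noise-driven motion along a manifold of equilibria is a known phenomenon in fixed dimension [15], notably for stochastic gradient descent [16, 17]. We borrow that picture, but those theorems do not apply here, because the dimension grows and there is no gap. Instead we construct a Lyapunov function on particle configurations. It is the entropy of the mollified empirical measure, minimized over the mollification scale, a device reminiscent of [18]. It satisfies a discrete counterpart of the entropy dissipation identity for Langevin-regularized SVGD [11, 12], although our noise takes only finitely many values.

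## 2 Mathematical background of SVGD

As in the analysis of [2], we work on the torus $\mathbb T^d$, here with period $2\pi$, and take $V$ smooth. The kernel $K(x)=\sum_{\xi\in\mathbb Z^d}\hat K(\xi)e^{i\xi\cdot x}$ is real and even, and satisfies

**(A1)** $\hat K(\xi)>0$ for all $\xi$, and $\sum_\xi(1+|\xi|)^6\hat K(\xi)<\infty$.

The vector RKHS $H$ has norm $\|u\|^2=\sum_\xi|\hat u(\xi)|^2/\hat K(\xi)$ and inner product $\langle\cdot,\cdot\rangle$. By (A1), $K\in C^6$ and $\|u\|_{C^3}\le C\|u\|$.

For a probability measure $\mu$, define the SVGD force and the Stein operator by
$$
v_\mu=\int F(\cdot,y)\,\mu(dy),\qquad S_\pi u=\nabla\cdot u-\nabla V\cdot u=\pi^{-1}\nabla\cdot(\pi u).
$$
The reproducing property gives
$$
\langle v_\mu,u\rangle=\int S_\pi u\,d\mu,\qquad u\in H.\tag{2.1}
$$
Thus $\|v_\mu\|$ is the kernel Stein discrepancy (KSD) of $\mu$. It is bounded uniformly in $\mu$, and $v_\pi=0$. Moreover, every $v_\mu$ is orthogonal to the closed subspace
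$$
\mathcal N=\{u\in H:\nabla\cdot(\pi u)=0\}.
$$

Since $V$ is bounded, the Talagrand and logarithmic Sobolev inequalities hold [19]. For every probability density $\nu$,
$$
W_2^2(\nu,\pi)\le C\,\mathrm{KL}(\nu\|\pi),\qquad \mathrm{KL}(\nu\|\pi)\le C\int\nu\,|\nabla\log(\nu/\pi)|^2.\tag{2.2}
$$

**Lemma 1.** *Let $\mathcal F$ be a compact subset of $C^1(\mathbb T^d)$. For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $f\in\mathcal F$ and all $\mu$,*
$$
\Big|\int f\,d(\mu-\pi)\Big|\le\epsilon W_2(\mu,\pi)+C_\epsilon\|v_\mu\|.
$$

*Proof.* For smooth $f$, the elliptic equation $S_\pi\nabla\chi=f-\int f\,d\pi$ has a smooth solution. Approximating $\nabla\chi$ by trigonometric polynomials shows that the functions $c+S_\pi u$, with $c\in\mathbb R$ and $u\in H$, are dense in $C^1$. By compactness, every $f\in\mathcal F$ equals one of finitely many such functions plus an $\epsilon$-Lipschitz function. Now apply (2.1). ∎

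## 3 The slow dynamics of RBM-SVGD

### 3.1 The algorithm and its limit

Fix a batch size $p\ge2$ and let $N$ be a multiple of $p$. At each iteration, the indices are divided into batches of size $p$, uniformly at random and independently of the past. With $\mathcal C(i)$ the batch containing $i$, Algorithm 3 of [2] with constant step reads
$$
X_i^{k+1}=X_i^k+\eta U_i,\qquad U_i=\frac1NF(X_i^k,X_i^k)+\frac{N-1}{N(p-1)}\sum_{j\in\mathcal C(i),\,j\ne i}F(X_i^k,X_j^k).\tag{3.1}
$$
We write $\mu_k$ for the empirical measure of $X^k$. Unless stated otherwise, the $X_i^0$ are independent with a density $\rho_0$ satisfying $\mathrm{KL}(\rho_0\|\pi)<\infty$. We let $\eta\to0$ with
$$
N\ge\eta^{-\beta}\quad\text{for a fixed }\beta>d/2+2.\tag{3.2}
$$
Constants may depend on $d,p,\beta,V,K,\rho_0$. They do not depend on $\eta$, $N$ or the configuration, and $o(1)$ terms are uniform in $N$ and the configuration.

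Put
$$
A_\mu(x)=\frac1{2(p-1)}\operatorname{Cov}_{Y\sim\mu}F(x,Y),\qquad B_\mu=A_\mu+\tfrac12v_\mu\otimes v_\mu .
$$
The matrix in (1.2) is $A=A_\pi=B_\pi$. Since $F$ is Lipschitz, $\|v_\mu\|_\infty+\|B_\mu-A\|_\infty\le CW_2(\mu,\pi)$. Lemma 1, applied to $F\otimes F$ and its first derivatives in $x$, gives
$$
\|A_\mu-A\|_{C^1}+\|B_\mu-A\|_{C^1}\le\epsilon W_2(\mu,\pi)+C_\epsilon\|v_\mu\|.\tag{3.3}
$$

We make two more assumptions, which are verified in Section 4.

**(A2)** $A(x)$ is positive definite for every $x$.

**(A3)** Equation (1.3) has a solution in $H$.

Let $b$ be the solution of least norm, that is, the unique solution in $\mathcal N^\perp$. The diffusion (1.2) is uniformly elliptic with Lipschitz coefficients. It has invariant law $\pi$, and its law converges to $\pi$ uniformly in the starting point. It is reversible exactly when $b$ equals
$$
b_0=\nabla\cdot A-A\nabla V.
$$
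In all cases $S_\pi b=S_\pi b_0$.

**Lemma 2.** *Fix a configuration with empirical measure $\mu$. Then $\mathbb EU_i=v_\mu(X_i)$. For any one or two given indices, the lists of their batchmates, in random order, are jointly within total variation $C/N$ of independent uniform indices. In particular, for $i\neq j$,*
$$
\mathbb E\,U_i\otimes U_i=2B_\mu(X_i)+O(1/N),\qquad \mathbb E\,U_i\otimes U_j=v_\mu(X_i)\otimes v_\mu(X_j)+O(1/N).
$$

*Proof.* Two indices share a batch with probability $(p-1)/(N-1)$, which gives the mean. Conditionally on lying in different batches, the given indices have batchmates that form a uniform list of distinct other indices. An independent uniform list has the same law, conditionally on being such a list. Both conditioning events have probability $1-O(1/N)$. ∎

### 3.2 Theoretic results

Set
$$
\gamma=|\log\eta|^{-1/4},\qquad \delta_0=\eta\,e^{-1/\gamma^2}.
$$
We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le C_\epsilon\eta^{-\epsilon}Y$ for every $\epsilon>0$. For example, $\delta_0^{-1}\lesssim\eta^{-1}$.

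Let $\phi_\delta$ be the Gaussian density on $\mathbb R^d$ with covariance $\delta\,\mathrm{Id}$. In convolutions, measures on the torus are viewed as periodic measures on $\mathbb R^d$. Define
$$
r=\phi_\delta*\mu+\eta^2,\qquad \psi=\log\frac r\pi,\qquad \mathcal E_\delta(\mu)=\int(r\psi-r+\pi)\ge0,\qquad I=I_\delta(\mu)=\int r|\nabla\psi|^2 .
$$
For $\delta\in[\delta_0,\gamma\eta]$ we have
$$
W_2^2(\mu,\pi)\le C(\mathcal E_\delta+\eta),\qquad \mathcal E_\delta\le C(I+\eta^4),\qquad \delta I\le C,\qquad |\psi|\le C|\log\eta|.\tag{3.4}
$$
Indeed, $r$ has mass $m_0=1+O(\eta^2)$, and
$$
\mathcal E_\delta=m_0\mathrm{KL}(r/m_0\,\|\,\pi)+(m_0\log m_0-m_0+1),\qquad W_2^2(\mu,r/m_0)\le C\eta .
$$
So the first two bounds follow from (2.2). The third holds because $\phi_\delta*\mu$ has Fisher information at most $d/\delta$. The last follows from $\eta^2\le r\le C\delta^{-d/2}$.

Below, $\mu'$ is the empirical measure after one step from a given configuration with empirical measure $\mu$, and $v=v_\mu$. The following is the main estimate. Its proof is in Appendix A.

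**Lemma 3.** *There are $\theta,c>0$ such that, for small $\eta$, every configuration and every $\delta\in[\delta_0,\gamma\eta]$,*
$$
\mathbb E\,\mathcal E_\delta(\mu')-\mathcal E_\delta(\mu)\le-(1-o(1))\eta\|v\|^2+\eta^2\langle v,b\rangle+o(\eta^3)+
\begin{cases}-c\eta^2I,&\|v\|\le\theta,\\ C\eta\delta I,&\|v\|>\theta.\end{cases}
$$

Far from equilibrium the noise can degenerate, and the term $C\eta\delta I$ then has the wrong sign. We remove this term by letting the configuration choose its own scale:
$$
\mathcal G(\mu)=\min_{\delta\ge\delta_0}\big\{\mathcal E_\delta(\mu)+\gamma\log(\delta/\delta_0)\big\}.
$$
Note that $0\le\mathcal G\le\mathcal E_{\delta_0}\le C|\log\eta|$.

**Lemma 4.** *There is $\lambda>0$ with the following property. Fix $M\ge1$. For small $\eta$ and every configuration with $\mathcal G(\mu)\le M$, we have $W_2^2(\mu,\pi)\le C(\mathcal G(\mu)+\eta)$ and*
$$
\mathbb E\,\mathcal G(\mu')\le(1-\lambda\eta^2)\mathcal G(\mu)-(1-o(1))\eta\|v\|^2+\eta^2\langle v,b\rangle+o(\eta^3),\tag{3.5}
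$$
$$
\mathbb E\,e^{\mathcal G(\mu')/\eta}\le(1-\lambda\eta^2)e^{\mathcal G(\mu)/\eta}+\lambda\eta^2e^{1/\eta}.\tag{3.6}
$$

*Proof.* Let $\delta$ be a minimizer. Then $\delta\le\delta_0e^{M/\gamma}\le\gamma\eta$, so (3.4) and Lemma 3 apply. This gives the Wasserstein bound. By the heat equation,
$$
\partial_\delta\mathcal E_\delta=-\tfrac12I+\tfrac12\int r\nabla\psi\cdot\nabla V\in[-I-C,\;-\tfrac14I+C].
$$
Minimality gives $\partial_\delta\mathcal E_\delta+\gamma/\delta\ge0$, with equality if $\delta>\delta_0$. Hence $\delta I\le5\gamma$. If $\delta>\delta_0$, then also $I\ge\eta^{-1}-C\ge\mathcal G(\mu)$. If $\delta=\delta_0$, then $\mathcal G=\mathcal E_\delta$. In both cases, $\mathcal G(\mu)\le C(I+\eta^4)$.

Put $Y=\mathcal E_\delta(\mu')+\gamma\log(\delta/\delta_0)$, so that $Y\ge\mathcal G(\mu')$. We claim that $\mathbb EY$ is bounded by the right side of (3.5). If $\|v\|\le\theta$, this follows from Lemma 3 and $\mathcal G\le C(I+\eta^4)$. If $\|v\|>\theta$, it follows because $C\eta\delta I\le5C\gamma\eta$ and $\lambda\eta^2M$ are both $o(\eta\|v\|^2)$. This proves (3.5). By Young's inequality, also $\mathbb EY\le(1-\lambda\eta^2)\mathcal G(\mu)+C\eta^3$.

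Generate the batches by cutting a uniform permutation into blocks. A transposition moves at most $2p$ of the new positions, each by at most $C\eta$. The gradient of $\mathcal E_\delta$ in one position is at most $CN^{-1}\delta^{-1/2}\|\psi\|_\infty$. So a transposition changes $Y$ by at most $\ell=\tilde O(\eta^{1/2}/N)$. The bounded difference inequality for permutations [20] gives $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2N\ell^2/2}$. For $s=1/\eta$, the last exponent is at most $\eta^{3/2}$ by (3.2). Therefore
$$
\mathbb E\,e^{Y/\eta}\le\exp\big((1-\lambda\eta^2)\,\mathcal G(\mu)/\eta+\lambda\eta^2\cdot\eta^{-1}\big).
$$
Convexity of the exponential yields (3.6). ∎

**Lemma 5.** *Fix $M\ge1$ and let $X^0$ be deterministic with $\mathcal G(\mu_0)\le M$. Put $g_k=\mathbb E\mathcal G(\mu_k)/\eta$ and $w_k=v_{\mu_k}/\eta$. For small $\eta$ and $k\le e^{1/\eta}$, we have $\mathbb P(\mathcal G(\mu_k)>M+2)\le e^{-1/\eta}$ and*
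$$
g_{k+1}\le(1-\lambda\eta^2)g_k+\eta^2\,\mathbb E\big[-\|w_k\|^2+\langle w_k,b\rangle+o(1)(1+\|w_k\|^2)\big],\tag{3.7}
$$
$$
g_k\le M\eta^{-1}e^{-\lambda\eta^2k}+C.\tag{3.8}
$$

*Proof.* Let $\sigma$ be the first $k$ with $\mathcal G(\mu_k)>M+2$. Apply Lemma 4 with $M+2$ in place of $M$. By (3.6) and induction,
$$
\mathbb E[e^{\mathcal G(\mu_k)/\eta};\,\sigma\ge k]\le e^{M/\eta}.
$$
Hence $\mathbb P(\sigma=k)\le e^{-2/\eta}$, and summing gives the first claim.

Now take expectations in (3.5). The exceptional event contributes at most $C|\log\eta|e^{-1/\eta}=o(\eta^3)$, which proves (3.7). The bracket in (3.7) is at most $C-\frac12\|w_k\|^2$, and (3.8) follows. ∎

**Theorem 1.** *Assume (A1)–(A3) and (3.2). For small $\eta$ and all $k\le e^{1/\eta}$,*
$$
\mathbb E\,W_2^2(\mu_k,\pi)\le C\big(e^{-\lambda\eta^2k}+\eta\big).
$$

*Proof.* Take $\delta=\delta_0$ and $r=\phi_{\delta_0}*\mu_0+\eta^2$. From
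$$
s\log s\le t\log t+(1+\log t)(s-t)+(s-t)^2/t
$$
with $t=\mathbb Er$, and from Jensen's inequality for the convolution, we get
$$
\mathbb E\,\mathcal E_{\delta_0}(\mu_0)\le\mathrm{KL}(\rho_0\|\pi)+C+\int\frac{\operatorname{Var}r}{\mathbb Er}\le C.
$$
The last step uses $\operatorname{Var}r\le CN^{-1}\delta_0^{-d/2}\,\mathbb Er$.

Resampling one particle changes $\mathcal E_{\delta_0}$ by at most $C|\log\eta|/N$. By the bounded difference inequality [20], there is a constant $M$ such that
$$
\mathbb P(\mathcal G(\mu_0)>M)\le e^{-1/\eta}.\tag{3.9}
$$
Condition on $X^0$, and apply Lemma 5 together with the Wasserstein bound of Lemma 4. ∎

With $\eta=N^{-1/\beta}$, the $W_2$ error after $C\eta^{-2}|\log\eta|$ iterations is $O(N^{-1/(2\beta)})$. The exponent can be taken arbitrarily close to $1/(d+4)$. No measure on $N$ points does better than order $N^{-1/d}$.

We come to the main result. Observation starts at an iteration $k_\eta$ of one of two kinds.

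- **(a)** $k_\eta$ is deterministic, with $3\lambda^{-1}\eta^{-2}|\log\eta|\le k_\eta\le e^{1/\eta}$.
- **(b)** $k_\eta$ is uniform on $\{0,\dots,n_\eta-1\}$ and independent of the algorithm, where $n_\eta\eta^2/|\log\eta|\to\infty$. There is no upper bound on $n_\eta$.

**Theorem 2.** *Assume (A1)–(A3) and (3.2). Let $k_\eta$ satisfy (a) or (b), and put $k(\tau)=k_\eta+\lfloor\tau/\eta^2\rfloor$. As $\eta\to0$, the following hold.*

*(i) For each fixed $m$, the process $(X_1^{k(\tau)},\dots,X_m^{k(\tau)})_{\tau\ge0}$ converges in law, in the Skorokhod space, to $m$ independent stationary solutions of (1.2), each with marginal $\pi$.*

*(ii) For every $T>0$,*
$$
\int_0^T\big\|\eta^{-1}v_{\mu_{k(\tau)}}-b\big\|^2\,d\tau\to0\quad\text{in probability.}
$$

*Proof.* Put $k_*=\lceil2\lambda^{-1}\eta^{-2}|\log\eta|\rceil$. In Steps 1–3 we take $k_\eta=k_*$ and arbitrary deterministic initial configurations with $\mathcal G(\mu_0)\le M$. We allow negative $\tau$ and write $w(\tau)=w_{k(\tau)}$.

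By (3.8), $g_k\le M+C$ for $k_*/2\le k\le2k_*$. Thus $\mathbb EW_2^2(\mu_k,\pi)=O(\eta)$ for these $k$. Summing (3.7) shows that $\int_s^t\mathbb E\|w(\tau)\|^2d\tau$ stays bounded for every fixed interval $[s,t]$.

Let $f$ be a smooth function of $m$ given particles. Taylor's formula and Lemma 2 give
$$
\mathbb E\big[f(X^{k+1})-f(X^k)\,\big|\,X^k\big]=\eta^2\sum_i\big(w_k(X_i^k)\cdot\nabla_if+A(X_i^k):\nabla_i^2f\big)+O\big(\eta^3+\eta^2W_2(\mu_k,\pi)\big).\tag{3.10}
$$

*Step 1: identification of the mean drift.* Use (3.10) with $m=1$, average over all particles, and sum over the iterations corresponding to $[s,t]$. The expectation of the left side telescopes. It tends to zero, because the empirical measures at both endpoints approach $\pi$.

On the right side, replacing $\mu_k$ by $\pi$ costs at most
$$
C\int_s^t\mathbb E\big[(1+\|w(\tau)\|)\,W_2(\mu_{k(\tau)},\pi)\big]d\tau,
$$
which tends to zero by the Cauchy–Schwarz inequality. So $\bar w=(t-s)^{-1}\int_s^t\mathbb Ew(\tau)\,d\tau$ satisfies
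$$
\int\big(\bar w\cdot\nabla f+A:\nabla^2f\big)\,d\pi\to0 .
$$
The fields $\bar w$ are bounded in $H$ and lie in $\mathcal N^\perp$, by (2.1). Every weak limit therefore solves (1.3) and lies in $\mathcal N^\perp$, so it equals $b$. Since $s$ and $t$ are arbitrary, $\mathbb Ew(\cdot)\rightharpoonup b$ weakly in $L^2_{\rm loc}(\mathbb R;H)$.

*Step 2: strong convergence.* We have
$$
-\|w\|^2+\langle w,b\rangle=-\|w-b\|^2-\langle w-b,b\rangle.
$$
Iterate (3.7) from $\tau=-S$ to $\tau=T$, and use $g_{k(T)}\ge0$. This gives
$$
\int_{-S}^Te^{-\lambda(T-\tau)}\,\mathbb E\|w-b\|^2d\tau\le(M+C)e^{-\lambda(T+S)}-\int_{-S}^Te^{-\lambda(T-\tau)}\langle\mathbb Ew-b,b\rangle\,d\tau+o(1).
$$
The last integral tends to zero by Step 1. Letting first $\eta\to0$ and then $S\to\infty$, we obtain
$$
\int_{-T}^T\mathbb E\|w(\tau)-b\|^2d\tau\to0\qquad\text{for every }T.\tag{3.11}
$$
This proves (ii).

*Step 3: the trajectories.* Lift the $m$ trajectories to $\mathbb R^d$. Each is the sum of a martingale with increments at most $C\eta$ and a drift whose speed in $\tau$ is at most $C\|w(\tau)\|$. They are therefore tight on bounded intervals, with continuous limits.

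By (3.10) and (3.11), every limit solves the martingale problem for
$$
\sum_{i\le m}\big(b(x_i)\cdot\nabla_i+A(x_i):\nabla_i^2\big)
$$
on the whole line $\tau\in\mathbb R$. The coefficients are Lipschitz and uniformly elliptic, so this problem is well posed [21]. The limit has been running since $\tau=-S$ for every $S$. By uniform ergodicity, its law at each time is $\pi^{\otimes m}$. This proves (i).

*Step 4: general starting times.* Steps 1–3 apply to every sequence of configurations with $\mathcal G\le M$, hence uniformly over such configurations. By the Markov property, it remains to show that the variables $\mathcal G(\mu_{k_\eta-k_*})$ are tight. In case (a), this follows from (3.9) and Lemma 5.

For case (b) we use the joint entropy method of [4]. Let $D_k=N^{-1}\mathrm{KL}(\mathrm{Law}(X^k)\|\pi^{\otimes N})$. For a fixed division into batches, $\nabla U$ is block diagonal with bounded blocks. Hence, for small $\eta$, the map $x\mapsto x+\eta U(x)$ is a diffeomorphism of $\mathbb T^{dN}$. By a change of variables, it increases the relative entropy by at most
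$$
-\eta\,\mathbb E\sum_i\big(\nabla_i\cdot U_i-\nabla V(X_i^k)\cdot U_i\big)+CN\eta^2 .
$$
Averaged over divisions, the sum equals $N\|v_{\mu_k}\|^2+O(1)$ by (2.1). Convexity of the entropy gives
$$
D_{k+1}\le D_k-\eta\,\mathbb E\|v_{\mu_k}\|^2+C\eta^2.
$$
Consequently,
$$
\frac1n\sum_{k<n}\mathbb E\|v_{\mu_k}\|^2\le C\eta\qquad\text{for all }n\ge\eta^{-2}.\tag{3.12}
$$

Now sum the inequality of Lemma 3 with $\delta=\delta_0$. Using $\delta_0I\le C$ and (3.12), we get
$$
c\eta^2\sum_{k<n}\mathbb E\big[I_{\delta_0}(\mu_k);\,\|v_{\mu_k}\|\le\theta\big]\le C+Cn\eta^3+C\eta\sum_{k<n}\mathbb P(\|v_{\mu_k}\|>\theta)\le Cn\eta^2 .
$$
Since $\mathcal G\le C(I_{\delta_0}+\eta^4)$, it follows that
$$
\frac1n\sum_{k<n}\mathbb P(\mathcal G(\mu_k)>M)\le\frac CM+C\eta.
$$
The event $k_\eta\ge k_*$ has probability tending to one. On this event $k_\eta-k_*$ is uniform, so taking $n=n_\eta-k_*$ proves tightness. ∎

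Part (ii) shows that the KSD equals $\eta\|b\|+o(\eta)$, in mean square over the observation window. The joint entropy bound (3.12) alone gives only $O(\sqrt\eta)$. The constant $\|b\|$ vanishes exactly when $\nabla^2:(\pi A)=0$.

**Corollary 1.** *Assume (A1)–(A3) and (3.2). If $f$ is continuous and $n\eta^2/|\log\eta|\to\infty$, then*
$$
\mathbb E\,\Big|\frac1n\sum_{k<n}f(X_1^k)-\int f\,d\pi\Big|\to0 .
$$

*Proof.* Up to $O(T/(n\eta^2))$, the time average is a mean of $n$ averages over sliding windows of $\lfloor T/\eta^2\rfloor$ iterations. By Theorem 2 in case (b), the upper limit is at most $\mathbb E|T^{-1}\int_0^Tf(Z_\tau)\,d\tau-\int f\,d\pi|$, with $Z$ stationary. Let $T\to\infty$ and use the ergodic theorem. ∎

## 4 Examples

### 4.1 Matérn and Gaussian kernels

**Proposition 1.** *Assumptions (A1)–(A3) hold, with $b_0\in H$, in both of the following cases.*

1. *$\hat K(\xi)=(1+|\xi|^2)^{-s}$ with $s>d/2+3$, and $V$ is any smooth function.*
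2. *$\hat K(\xi)=e^{-h|\xi|^2}$ with $h>0$, and $V$ is any trigonometric polynomial.*

*In these cases, $b$ is the orthogonal projection of $b_0$ onto $\mathcal N^\perp$.*

*Proof.* (A1) is immediate. If (A2) fails, then $e\cdot F(x,\cdot)\equiv0$ for some $x$ and some $e\ne0$. This means
$$
e\cdot\nabla K=PK,\qquad P(z)=-e\cdot\nabla V(x-z).
$$
In case 1, iterating this identity shows that $(e\cdot\nabla)^qK\in L^2$ for every $q$. This contradicts the polynomial decay of $\hat K$.

In case 2, $K(z)=\prod_j\vartheta(z_j)$, where $\vartheta$ is a Jacobi theta function, positive on $\mathbb R$. Freeze all variables except one with $e_j\ne0$. We get $\vartheta'=P_1\vartheta$ with $P_1$ entire. Then $\vartheta$ has no complex zeros, which is false. This proves (A2).

For (A3) it suffices to show $b_0\in H$. Each entry of $A$ is a finite combination of terms $(K_1K_2)*(P\pi)$. Here each $K_l$ is $K$ or a first derivative of $K$, and $P$ is a polynomial in $\nabla V$. In case 1 these terms are smooth, and $H$ contains all smooth fields.

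In case 2, the identity $|\zeta|^2+|\xi-\zeta|^2=\frac12|\xi|^2+2|\zeta-\xi/2|^2$ gives
$$
|\widehat{K_1K_2}(\xi)|\le C(1+|\xi|)^2e^{-h|\xi|^2/2}.
$$
Since $P\pi$ is entire, $|\hat A(\xi)|\le C_Re^{-h|\xi|^2/2-R|\xi|}$ for every $R$. This property is preserved by differentiation and by multiplication by trigonometric polynomials. Hence $b_0\in H$. ∎

### 4.2 A non-reversible limit

The projection in Proposition 1 can change the drift. Take $d=2$ and $\hat K(\xi)=e^{-h|\xi|^2}$ with $h\ge2$. Let $V=tf$, where $f=\cos(\xi\cdot x)$ and $\xi=(2,1)$. We show that $b\ne b_0$ for all small $t\ne0$.

The field $u=\nabla^\perp f-f\nabla^\perp V$ is a trigonometric polynomial, and it lies in $\mathcal N$. So it is enough to show that $\langle b_0,u\rangle\neq0$.

At $t=0$, the matrix $A$ is a constant multiple of the identity and $b_0=0$. Also, $\partial_tA|_{t=0}$ is a positive multiple of
$$
\nabla^2(K^2*f)-(\nabla K\otimes\nabla K)*f .
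$$
In $\partial_tb_0=\nabla\cdot\partial_tA-A\nabla f$, the gradient terms are orthogonal to $\nabla^\perp f$.

Computing the Fourier coefficient at $\xi$ shows that $(\nabla K\otimes\nabla K)*f$ is a positive multiple of $\Gamma f$, where
$$
\Gamma=\operatorname{diag}(s_0,s_1)-\tfrac14\xi\otimes\xi .
$$
Here $s_0$ and $s_1$ are the variances of the probability weights proportional to $e^{-2hl^2}$ on $\mathbb Z$ and on $\mathbb Z+\frac12$, respectively. We have $s_0<0.04$ and $s_1\ge\frac14$.

Thus $\partial_t\langle b_0,u\rangle|_{t=0}$ is a nonzero multiple of $\xi^\perp\cdot\Gamma\xi=2(s_1-s_0)\ne0$. In this example, the particles keep circulating with the nonzero probability current $\pi(b-b_0)$.

## 5 Conclusion

With a constant step, the batch noise of RBM-SVGD relaxes the cloud exponentially fast and then carries every particle through the target. In the limit the particles run independent diffusions with invariant law $\pi$, and their drift is determined by a least-norm principle in the RKHS.

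The results are confined to the torus and a fixed batch size, and we have not run numerical experiments. We do not expect the exponent in (3.2) to be optimal. On $\mathbb R^d$ with a decaying kernel, $A$ degenerates at infinity, and a further argument would be needed.

## Appendix A. Proof of Lemma 3

Fix the configuration and $\delta\in[\delta_0,\gamma\eta]$. Write $\phi=\phi_\delta$, $\rho=\phi*\mu$, $B=B_\mu$ and $r'=\phi*\mu'+\eta^2$. Set
$$
\|f\|_r^2=\int\frac{|f|^2}r,\qquad Q=\eta\|v\|^2+\eta^2I+\eta^3 .
$$
We often use $|\int f\cdot\nabla\psi|\le\|f\|_r\sqrt I$ and $\nabla r=r(\nabla\psi-\nabla V)$. The letter $c$ denotes a positive constant that may decrease from line to line.

**Step 1: pointwise bounds.** Let $\omega(z)=\phi(z)+\eta^2e^{-|z|}$, so that $\omega*\mu\le Cr$. For fixed $j,l\ge0$ and $|u|\le C\eta$,
$$
|z|^l\,|\nabla^j\phi(z+u)|\lesssim\eta^{(l-j)/2}\omega(z).\tag{A.1}
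$$
Indeed, if $|z|\le\sqrt\delta\,|\log\eta|$, then $\phi(z+u)\le2\phi(z)$, and the polynomial factors cost only powers of $|\log\eta|$. Otherwise the left side is at most
$$
C\delta^{(l-j-d)/2}e^{-|\log\eta|^2/8}e^{-|z|^2/8},
$$
which is smaller than any power of $\eta$ times $e^{-|z|}$. In particular, $|\nabla^jr|\lesssim\eta^{-j/2}r$.

**Step 2: higher derivatives are controlled by $I$.** We claim that, for each $j\ge1$,
$$
\|\nabla^jr\|_r\lesssim1+\eta^{(1-j)/2}\sqrt I.\tag{A.2}
$$
Let $g=\sqrt{r/\pi}$. Then $\|g\|_{L^2}\le C$ and $\|\nabla g\|_{L^2}\le C\sqrt I$. By Step 1, $|\nabla^qg|\lesssim\eta^{-q/2}g$ for each $q$.

Split the Fourier series of $g$ at the frequency $\Lambda=\eta^{-1/2-\epsilon}$. For $1\le l\le j$ and $q$ large enough in terms of $\epsilon$ and $j$,
$$
\|\nabla^lg\|_{L^2}\le\Lambda^{l-1}\|\nabla g\|_{L^2}+\Lambda^{l-q}\|\nabla^qg\|_{L^2}\le C\Lambda^{l-1}\sqrt I+C_\epsilon\eta^{j}.
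$$
Leibniz's rule for $r=\pi g^2$ gives
$$
|\nabla^jr|\lesssim g\Big(g+\sum_{l=1}^j\eta^{(l-j)/2}|\nabla^lg|\Big),
$$
and (A.2) follows.

**Step 3: commutators.** For a scalar or tensor field $a$, put $R_a=\phi*(a\mu)-ar$. We claim that, for $0\le j\le3$,
$$
\|\nabla^jR_a\|_r\lesssim\|a\|_{C^{j+2}}\big(\eta+\eta^{1-j/2}\sqrt I\big).\tag{A.3}
$$
Let $|\nu|=j$. In $\int\partial^\nu\phi(x-y)\,a(y)\,\mu(dy)$, expand $a(y)$ about $x$ to order $j+1$, with $z=x-y$. By (A.1), the remainder contributes $\tilde O(\eta r)\|a\|_{C^{j+2}}$.

The Gaussian satisfies
$$
-z_i\partial^\nu\phi=\nu_i\partial^{\nu-e_i}\phi+\delta\,\partial^{\nu+e_i}\phi .
$$
By iteration, $(-z)^\alpha\partial^\nu\phi$ equals $\frac{\nu!}{(\nu-\alpha)!}\partial^{\nu-\alpha}\phi$ (absent unless $\alpha\le\nu$), plus a finite combination of terms
$$
\delta^s\partial^{\nu'}\phi,\qquad 1\le s\le|\alpha|,\quad |\nu'|=j+2s-|\alpha|.
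$$
The terms of the first kind add up to $\partial^\nu(a\rho)$, by Leibniz's rule. For the others, (A.2) and $\|\rho\|_r\le C$ give
$$
\delta^s\|\partial^{\nu'}\rho\|_r\lesssim\eta+\eta^{(|\alpha|+1-j)/2}\sqrt I\le\eta+\eta^{1-j/2}\sqrt I .
$$
Finally, $a\rho-ar=-\eta^2a$, and $\|\eta^2\|_r\le C\eta$. This proves (A.3).

For $j=0$, the only term of the second kind is $\delta\nabla a\cdot\nabla\rho$. Since $\|\nabla\rho\|_r\le\sqrt I+C$, we have the sharper bound
$$
\|R_a\|_r\le\|a\|_{C^2}\big(C\delta\sqrt I+\tilde O(\eta)\big).\tag{A.4}
$$
If $\|a\|_{C^5}\le C$, then (A.2) and (A.3) also give
$$
\|\nabla^j\phi*(a\mu)\|_r\lesssim1+\eta^{(1-j)/2}\sqrt I,\qquad1\le j\le3.\tag{A.5}
$$

**Step 4: reduction to independent batchmates.** Write $r'-r=N^{-1}\sum_i\Delta_i$, where $\Delta_i(x)$ is the periodization of $\phi(x-X_i-\eta U_i)-\phi(x-X_i)$. By (A.1), $|\Delta_i|\le d_i$ for deterministic functions $d_i$ satisfying
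$$
N^{-1}\sum_id_i\lesssim\eta^{1/2}r,\qquad \max_id_i\lesssim\eta^{(1-d)/2}.
$$
In particular, $|r'-r|\lesssim\eta^{1/2}r$. Taylor's formula for $s\log s$ then gives
$$
\mathcal E_\delta(\mu')-\mathcal E_\delta(\mu)\le\int\psi\,(r'-r)+\tfrac12\big(1+\tilde O(\eta^{1/2})\big)\|r'-r\|_r^2.\tag{A.6}
$$
By Lemma 2, $|\operatorname{Cov}(\Delta_i,\Delta_j)|\le Cd_id_j/N$ for $i\ne j$. Hence $\operatorname{Var}r'\le CN^{-2}\sum_id_i^2$, and (3.2) yields
$$
\int\frac{\operatorname{Var}r'}r\lesssim\frac{\eta^{1-d/2}}N\le\eta^{3+c}.\tag{A.7}
$$

Let $f(y)=\frac1{p-1}\sum_{l=1}^{p-1}F(y,Y_l)$, where the $Y_l$ are independent with law $\mu$. Define
$$
\bar r(x)=\eta^2+\mathbb E\int\phi\big(x-y-\eta f(y)\big)\,\mu(dy).
$$
Lemma 2, (A.1) and $\beta>5/2$ give
$$
|\mathbb Er'-\bar r|\lesssim\eta^{1/2}r/N\le\eta^{3+c}r.\tag{A.8}
$$
The moments $a_j=\mathbb Ef^{\otimes j}$ are bounded in $C^5$. The first two are $a_1=v$ and $a_2=2B$.

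**Step 5: the linear term.** Expand $\phi$ to fourth order, with integral remainder. This gives $\bar r-r=\nabla\cdot J$, where
$$
J=\sum_{j=1}^4\frac{(-\eta)^j}{j!}\,\nabla^{j-1}\!\cdot\big(\phi*(a_j\mu)\big)+\tilde O(\eta^3r).
$$
Here $\nabla^{j-1}\cdot$ is the iterated divergence, and the remainder is bounded by (A.1). Apply (A.3) to the term $j=2$, and (A.5) to the terms $j=3,4$. We obtain
$$
J=-\eta\,(vr+R_v)+\eta^2\nabla\cdot(Br)+J',\qquad \|J'\|_r\lesssim\eta^3+\eta^{5/2}\sqrt I .
$$
We now evaluate $\int\psi(\bar r-r)=-\int\nabla\psi\cdot J$ term by term.

The contribution of $J'$ is $\tilde O(\eta^{1/2}Q)$. By (A.4), the contribution of $R_v$ is at most $C\eta\delta I+\tilde O(\eta^{1/2}Q)$.

For $u\in H$, integration by parts, (2.1) and $\|S_\pi u\|_{C^2}\le C\|u\|$ give
$$
\int r\nabla\psi\cdot u=-\int rS_\pi u=-\langle v,u\rangle+O(\gamma\eta\|u\|).\tag{A.9}
$$
We use this with $u=v$. For the remaining term, note that
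$$
\nabla\cdot(Br)=r\big(B\nabla\psi+b_0+O(\|B-A\|_{C^1})\big).
$$
Because $S_\pi b_0=S_\pi b$, the integral involving $b_0$ is given by (A.9) with $u=b$. Together with (A.8) and $|\psi|\le C|\log\eta|$, these estimates give
$$
\mathbb E\int\psi\,(r'-r)\le-\eta\|v\|^2+\eta^2\langle v,b\rangle-\eta^2\int r\,\nabla\psi\cdot B\nabla\psi+\mathrm{Err},
$$
where
$$
\mathrm{Err}=C\eta\delta I+C\eta^2\sqrt I\,\|B-A\|_{C^1}+C\gamma(\eta\|v\|^2+\eta^3)+C\eta^cQ .
$$

**Step 6: the quadratic term.** Expand $\bar r-r$ to third order. The remainder is $\tilde O(\eta^2r)$. By (A.5), the terms of orders two and three have $\|\cdot\|_r$-norm $\tilde O(\eta^2+\eta^{3/2}\sqrt I)$. The first-order term is
$$
-\eta r\,(v\cdot\nabla\psi+S_\pi v)-\eta\nabla\cdot R_v .
$$
By (A.3) and (A.8), it follows that
$$
\|\mathbb Er'-r+\eta r\,v\cdot\nabla\psi\|_r\lesssim\eta\|v\|+\eta^2+\eta^{3/2}\sqrt I\le C\sqrt{\eta Q}.
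$$
Since $\|\eta r\,v\cdot\nabla\psi\|_r\le C\sqrt Q$, adding (A.7) gives
$$
\mathbb E\|r'-r\|_r^2\le\eta^2\int r\,(v\cdot\nabla\psi)^2+C\eta^cQ .
$$

**Step 7: conclusion.** Insert Steps 5 and 6 into (A.6). As $B-\frac12v\otimes v=A_\mu$, we find
$$
\mathbb E\,\mathcal E_\delta(\mu')-\mathcal E_\delta(\mu)\le-\eta\|v\|^2+\eta^2\langle v,b\rangle-\eta^2\int r\,\nabla\psi\cdot A_\mu\nabla\psi+\mathrm{Err}.
$$
The distance $W_2$ is bounded on the torus. So by (3.3) and (A2), we can choose $\theta>0$ such that $A_\mu\ge2c\,\mathrm{Id}$ whenever $\|v\|\le\theta$.

Suppose first that $\|v\|\le\theta$. We have $\eta\delta I\le\gamma Q$. By (3.3) and (3.4), for every $\epsilon>0$,
$$
\eta^2\sqrt I\,\|B-A\|_{C^1}\le\big(C\epsilon+C_\epsilon\eta^{1/2}\big)Q .
$$
Hence $\mathrm{Err}=o(Q)$, which gives the first case of the lemma.

Suppose next that $\|v\|>\theta$. Since $A_\mu\ge0$, we can drop the term containing it. By (3.4), $I\lesssim\eta^{-1}$, and so $Q\lesssim\eta$ and $\eta^2\sqrt I\lesssim\eta^{3/2}$. Every term of $\mathrm{Err}$ other than $C\eta\delta I$ is therefore $o(\eta\|v\|^2)$. This gives the second case. ∎
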